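\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\ball{\mathbb{B}}
\def\eps{\varepsilon}
\def\len{\mathrm{len}}
\def\size{\mathrm{size}}
\def\poly{\mathrm{poly}}
\def\tF{\tilde F}
\def\inner#1#2{{\langle #1,#2\rangle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Polynomial-time Monte Carlo information geometry:\\ Arbitrary Bregman generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithms of dually flat geometry need a generator that is exactly convex and can be evaluated.
For many high-dimensional statistical models, the generator can only be estimated by simulation, one point at a time.
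Nielsen and Hadjeres proposed to fix an importance sample once and for all.
This preserves convexity, but for exponential families the sample may have to be exponentially large.
We prove that pointwise estimation is nevertheless enough.
Let $F$ be a convex function on a convex domain of $\R^D$, subject only to a growth condition, that can be estimated to additive error in randomized polynomial time.
Then one random tape defines, with high probability, a Bregman generator that is within $\eps$ of $F$ on the entire domain, and whose value, gradient and Hessian are computed exactly in polynomial time.
The converse is immediate.
The result covers, for example, the ferromagnetic Ising family at all coupling strengths.
Its main step repairs adversarial errors: an oracle within $\zeta$ of a $1$-Lipschitz convex function on the unit ball is turned into a Bregman generator within $10D\zeta$, at cost $\poly(D,1/\zeta)$ per evaluation.
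The factor $D$ is optimal up to a logarithm.
\end{abstract}

\sloppy

\noindent{\bf Keywords}: Computational information geometry, Bregman generator, Partition function, Approximately convex function, Local reconstruction, Markov chain Monte Carlo, Clustering.

\section{Introduction}

We fix notation in \S\ref{sec:flat}, formalize consistent Monte Carlo approximation in \S\ref{sec:cons}, and describe our results and earlier work in \S\ref{sec:tract}.

\subsection{Dually flat spaces and their generators}\label{sec:flat}

A {\em Bregman generator} on an open convex set $\Omega\subset\R^D$ is here a $C^2$ function $F$ with $\nabla^2F\succ0$.
It defines a dually flat space~\cite{Amari}, with dual coordinates $\eta=\nabla F(\theta)$, dual potential $F^*(\eta):=\sup_{\theta\in\Omega}\{\inner{\theta}{\eta}-F(\theta)\}$, and divergence
\begin{equation}
B_F(\theta:\theta')=A_F(\theta:\nabla F(\theta')),\qquad A_F(\theta:\eta):=F(\theta)+F^*(\eta)-\inner{\theta}{\eta}.
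\end{equation}
For an exponential family $\{p_\theta\}$, $F$ is the log-partition function and $B_F(\theta:\theta')$ is the Kullback--Leibler (KL) divergence $\mathrm{KL}(p_{\theta'}:p_\theta)$.
For a mixture family, $F$ is the negative entropy as a function of the weights.

We write $|\cdot|$ for the Euclidean norm, $\ball(x,r)$ for balls, and $\len(\theta)$ for the number of bits of a rational vector.
The letters $c$ and $C$ denote positive absolute constants.
Numerical inputs are rational, and their lengths count towards all running times.

\subsection{Consistent Monte Carlo generators}\label{sec:cons}

\begin{definition}[Estimator]
An estimator for $F$ is a randomized algorithm that, given a rational $\theta\in\Omega$ and $\zeta>0$, returns with probability at least $3/4$ a rational number within $\zeta$ of $F(\theta)$.
\end{definition}

For an exponential family, a polynomial-time estimator is a fully polynomial randomized approximation scheme (FPRAS) for the partition function.

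Nielsen and Hadjeres~\cite{NH} observed that an estimator does not give a geometry.
Separate estimates need not be the values of any convex function, so divergences may be negative and geometric predicates may contradict one another.
Their Monte Carlo Information Geometry (MCIG) asks for a single random generator that serves all computations.
We use the following strong form of this requirement.

\begin{definition}[Random generator]\label{def:rg}
A random generator with failure probability $\delta$ is a deterministic algorithm that reads an infinite tape $\omega$ of random bits and keeps no memory between calls.
With probability at least $1-\delta$ over $\omega$, there is a Bregman generator $\tF$ such that, at every rational $\theta$ of the domain, the algorithm returns $\tF(\theta)$, $\nabla\tF(\theta)$ and $\nabla^2\tF(\theta)$ exactly, as rational numbers.
Bounds stated for $\tF$ hold on this same event.
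\end{definition}

It is easy to make all estimates accurate at once, by an argument that goes back to Adleman~\cite{Adl}.
The difficulty is to make them convex.

\begin{lemma}[Freezing an estimator]\label{lem:freeze}
An estimator and a tape define a map $\hat F$ that, with probability at least $1-\delta$, is within $\zeta$ of $F$ at all rational points simultaneously.
Computing $\hat F(\theta)$ takes $O(\len(\theta)+\log(1/\delta))$ runs of the estimator.
The same holds for estimates of a positive definite matrix within factors $e^{\pm\zeta}$.
\end{lemma}

\begin{proof}
For each $\theta$, start at the beginning of the tape and make independent runs with accuracy $\zeta/4$.
Return the first output that is within $\zeta/2$ of more than half of the outputs.
It is accurate whenever most runs succeed.
By Hoeffding's inequality, we can make this fail with probability at most $\delta4^{-\len(\theta)}$.
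These probabilities sum to at most $\delta$.
\end{proof}

\subsection{Computational tractability of dually flat spaces}\label{sec:tract}

The generator of~\cite{NH} replaces the defining integral by a sum over a fixed importance sample, as in Monte Carlo maximum likelihood~\cite{GT}.
It is convex and converges pointwise, but it can need $2^D$ sample points even for a Gaussian family (Proposition~\ref{prop:lse}).
Which dually flat spaces, then, have an accurate and consistent approximation of polynomial cost?

Our main result, Theorem~\ref{thm:main}, answers this question under a growth condition:
\begin{quote}
{\em A convex function $F$ has polynomial-time random generators with $\sup_\Omega|\tF-F|\le\eps$ if and only if it has a polynomial-time estimator.}
\end{quote}
The domain may be unbounded, and $F$ need not be smooth, Lipschitz or strictly convex.
Theorem~\ref{thm:repair} treats an oracle whose errors are adversarial and cannot be reduced, and Theorem~\ref{thm:lower} shows that the accuracy it loses is optimal up to a logarithmic factor.
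Table~\ref{tab:comp} compares the constructions.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|l|l|}\hline
Construction & Convex & Error $\eps$ & Cost of an evaluation\\ \hline\hline
Fresh estimates & no & at each given point & polynomial\\
Frozen estimates (Lemma~\ref{lem:freeze}) & no & at all rational points & polynomial\\
Fixed importance sample~\cite{NH} & yes & on a compact set & $\ge 2^D$ in the worst case\\
Theorem~\ref{thm:main} & yes & on the whole domain & polynomial\\ \hline
\end{tabular}
\caption{Approximating the generator of an exponential family that has an FPRAS.\label{tab:comp}}
\end{table}

Two natural repairs fail.
The convex envelope of the estimates depends on all of them.
Smoothing and adding a small quadratic creates an error that grows with the square of the radius.
Instead, we replace the noisy function by the dual potential of its family of conjugate priors~\cite{DY}.
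This potential is convex whatever the noise, and it is self-concordant.
We then interpolate estimates of it on a cover adapted to its own metric, in which each point lies in polynomially many cells.

Hyers and Ulam~\cite{HU} proved that approximately convex functions are close to convex ones.
Theorem~\ref{thm:repair} computes such a function locally, in the model that Saks and Seshadhri~\cite{SS} introduced for monotonicity.
Kerger et al.~\cite{KMJB} make inexact first-order answers consistent with a convex function online, so their function depends on the sequence of queries.
Bonito et al.~\cite{Bon} reconstruct convex functions from a fixed set of samples.
Variational surrogates~\cite{Wai} are convex, with an error that depends on the model.
Applegate and Kannan~\cite{AK} and Belloni et al.~\cite{BLNR} sample from approximately log-concave densities, and the latter use this to minimize approximately convex functions.
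Our smoothing is a weighted form of the entropic barrier of Bubeck and Eldan~\cite{BE}, whose derivatives Abernethy and Hazan~\cite{AH} estimate by sampling.

\subsection{Paper organization}

We start with self-concordant generators in \S\ref{sec:sc}, and reduce the general case to them in \S\ref{sec:general}.
Lower bounds are proved in \S\ref{sec:lower}, and applications are given in \S\ref{sec:appl}.
Open questions appear in \S\ref{sec:concl}.
A sampling argument is deferred to Appendix~\ref{sec:app}.

\section{Monte Carlo Information Geometry of Self-Concordant Generators}\label{sec:sc}

Let $\Phi$ be a $C^3$ Bregman generator on $\Omega$.
Put $G:=\nabla^2\Phi$, $\|v\|_A:=(v^\top Av)^{1/2}$ and $\|v\|_\theta:=\|v\|_{G(\theta)}$.
For $M\ge1$, we call $\Phi$ {\em $M$-self-concordant} if $|\nabla^3\Phi(\theta)[v,v,v]|\le M\|v\|_\theta^3$ for all $\theta,v$, and if $\theta+v\in\Omega$ whenever $\|v\|_\theta\le1/M$.
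The first condition alone gives, for $\theta,\theta'\in\Omega$~\cite[Theorem~2.1.1]{NN},
\begin{equation}\label{eq:stable}
(1-t)^2G(\theta)\preceq G(\theta')\preceq(1-t)^{-2}G(\theta)\qquad\text{if } t:=\tfrac M2\|\theta'-\theta\|_\theta<1 .
\end{equation}
In this section we are given rational-valued maps $\hat\Phi$ and $\hat G$ such that
\begin{equation}\label{eq:oracle}
|\hat\Phi(z)-\Phi(z)|\le\xi,\qquad e^{-\xi}G(z)\preceq\hat G(z)\preceq e^{\xi}G(z)\qquad(z\in\Omega\cap\Q^D).
\end{equation}

\begin{theorem}[Gluing]\label{thm:glue}
Let $\Phi$ be $M$-self-concordant and $\eps,\delta\in(0,\frac12]$.
For some $\xi=1/\poly(D,M,1/\eps,\log(1/\delta))$, any maps satisfying~\eqref{eq:oracle} yield a random generator $\tilde\Phi$ with failure probability $\delta$ such that
\[
|\tilde\Phi-\Phi|\le\eps\quad\text{and}\quad(1-\eps)G\preceq\nabla^2\tilde\Phi\preceq(1+\eps)G\quad\text{on }\Omega .
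\]
An evaluation at $\theta$ calls the maps in three rounds, only at points $z$ with $\|z-\theta\|_\theta\le1/(2M)$.
Its time is polynomial in $1/\xi$ and in the lengths of $\theta$ and of the answers.
\end{theorem}

\subsection{Two lemmas on triangular matrices}

Put $\gamma:=1/(20D)$ and $Q_t:=[-\frac12+t,\frac12-t]^D$.
A matrix is {\em unitriangular} if it is upper triangular with unit diagonal.
For such a matrix $U$, back-substitution shows that $[-\frac12,\frac12)^D$ is a fundamental domain of the lattice $U\Z^D$, and finds the translate containing a given point.
This is Babai's nearest plane rounding~\cite{Bab}.
We need one short list of shifts that works for all these lattices.

\begin{lemma}[Universal shifts]\label{lem:shift}
Let $N=\lceil C(D^3+\log(1/\delta))\rceil$.
Draw $u_1,\ldots,u_N$ independently and uniformly from $Q_0$, and round their coordinates by at most $\gamma$, staying in $Q_0$.
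With probability at least $1-\delta$, for every unitriangular $U$ and every $y\in\R^D$ there are $j$ and $m\in\Z^D$ with $y-Um-u_j\in Q_{3\gamma}$.
\end{lemma}

\begin{proof}
Integer column operations and lattice translations let us assume that the off-diagonal entries of $U$ and the entries of $y$ lie in $[-\frac12,\frac12]$.
Approximate these entries within $h:=\gamma5^{-D}$ by a grid of $2^{O(D^3)}$ such pairs $(U',y')$.
For a fixed pair, an unrounded shift satisfies $y'-u_j\in U'\Z^D+Q_{5\gamma}$ with probability $(1-10\gamma)^D\ge\frac12$.
Hence, with probability at least $1-\delta$, every grid pair has $j$ and $m$ with $y'-U'm-u_j\in Q_{5\gamma}$.

For this $m$ we have $\|U'm\|_\infty\le\frac32$, so $|m_i|\le\frac32+\frac12\sum_{l>i}|m_l|$ and $\|m\|_1\le3(3/2)^D-3$.
Replacing $(U',y')$ by $(U,y)$ moves each coordinate by at most $h(1+\|m\|_1)\le\gamma$.
Rounding $u_j$ costs another $\gamma$.
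\end{proof}

Write $A\succ0$ as $A=U(A)^\top\Delta(A)^2U(A)$, where $U(A)$ is unitriangular and $\Delta(A)$ is diagonal with entries $\Delta_i(A)>0$.
For rational $A$, both $U(A)$ and $\Delta(A)^2$ are rational and computable in polynomial time.

\begin{lemma}[Stability of the factorization]\label{lem:chol}
Let $e^{-\rho}A\preceq A'\preceq e^\rho A$ with $\rho\le1$, and suppose $\max_i\Delta_i(A)\le4\min_i\Delta_i(A)$.
Then $e^{-\rho/2}\le\Delta_i(A')/\Delta_i(A)\le e^{\rho/2}$ and $\|U(A')U(A)^{-1}-I\|\le12\sqrt{D\rho}$.
\end{lemma}

\begin{proof}
The first claim follows from $\Delta_i(A)^2=\min\{v^\top Av: v_i=1,\ v_l=0\text{ for }l>i\}$.
The upper triangular matrix $X:=\Delta(A')U(A')U(A)^{-1}\Delta(A)^{-1}$ satisfies $X^\top X\preceq e^\rho I$ and $X_{ii}\ge e^{-\rho/2}$.
So the squares of the off-diagonal entries in each column sum to at most $e^\rho-e^{-\rho}\le3\rho$.
The off-diagonal entries of the unitriangular matrix $U(A')U(A)^{-1}$ are at most $4e^{\rho/2}$ times those of $X$ in absolute value.
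This bounds the Frobenius norm by $4e^{1/2}\sqrt{3D\rho}\le12\sqrt{D\rho}$.
\end{proof}

\subsection{A cover with polynomial overlap}

Fix shifts satisfying Lemma~\ref{lem:shift}.
For a small enough $c$, set
\begin{equation}\label{eq:r}
J:=(D+1)N,\qquad r:=\frac{c\,\eps}{J^3D^6M},\qquad\xi:=r^3 .
\end{equation}

We first round the scales $\Delta_i$ to powers of two, using shifted grids as in~\cite{HM}.
For $a\in\{0,\ldots,D\}$ let $\tau_a:=1+(a+\frac12)/(D+1)$.
For $k\in\Z^D$ and $t\ge0$, say that $A$ {\em fits $(a,k)$ with margin $t$} if
\[
\tau_a+t\le2^{-k_i}\Delta_i(A)\le2\tau_a-t\qquad\text{for all }i .
\]
Given $A$ and $a$, at most one $k$ fits with positive margin.
Moreover, every $A\succ0$ fits some $(a,k)$ with margin $5\gamma$.
To see this, scale each $\Delta_i(A)$ into $[1,2)$ by a power of two, and cut $[1,2)$ into $D+1$ equal intervals.
One interval contains none of the $D$ scaled numbers; let $\tau_a$ be its midpoint.
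Doubling the numbers below $\tau_a$ gives margin $1/(2D+2)\ge5\gamma$.

Let $S_k:=r\,\mathrm{diag}(2^{-k_i})$ and $Y_k(A):=S_k^{-1}U(A)$.
Then $U(S_kAS_k)=Y_k(A)S_k$ and $\Delta(S_kAS_k)=S_k\Delta(A)$.
If $A$ fits $(a,k)$, the diagonal entries of $S_k\Delta(A)$ lie in $[r,4r]$, so
\begin{equation}\label{eq:frame}
r\,|Y_k(A)v|\le\|v\|_A\le4r\,|Y_k(A)v| .
\end{equation}

A {\em chart} is a tuple $\alpha=(a,j,k,z)$ with $1\le j\le N$ and $z\in S_k\Z^D\cap\Omega$, such that $\hat G(z)$ fits $(a,k)$ with margin $2\gamma$.
Its coordinates are $y_\alpha(\theta):=Y_k(\hat G(z))(\theta-z)$.
It is {\em active} at $\theta$ if $y_\alpha(\theta)-u_j\in Q_\gamma$.
The set of charts is determined by $\hat G$ and does not depend on any query.

\begin{lemma}[Active charts]\label{lem:charts}
Let $\theta\in\Omega$.
\begin{enumerate}
\item[(i)] Some chart has $y_\alpha(\theta)-u_j\in Q_{2\gamma}$.
\item[(ii)] At most $J$ charts are active at $\theta$. If $\theta$ is rational, they can be listed in polynomial time with $J+1$ calls to $\hat G$.
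\item[(iii)] Only finitely many charts are active at points of a given compact subset of $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be $G(\theta)$ or, for rational $\theta$, $\hat G(\theta)$.
We use the following comparison.
Let $(A_1,A_2)$ be $(A,\hat G(z))$ or $(\hat G(z),A)$, and put $y_i:=Y_k(A_i)(\theta-z)$.
\begin{quote}
$(*)$ If $A_1$ fits $(a,k)$ with margin $t\ge2\gamma$ and $y_1\in[-1,1]^D$, then $A_2$ fits $(a,k)$ with margin $t-\gamma$, and $|y_2-y_1|<\gamma$.
\end{quote}
Indeed, \eqref{eq:frame} gives $\|\theta-z\|_{A_1}\le4r\sqrt D$.
When $A_1=A$, this also shows that $z\in\Omega$, so that $\hat G(z)$ is defined.
By~\eqref{eq:stable} and~\eqref{eq:oracle}, $A_1$ and $A_2$ agree within factors $e^{\pm\rho}$, where $\rho\le CMr\sqrt D$.
Apply Lemma~\ref{lem:chol} to $S_kA_1S_k$ and $S_kA_2S_k$.
The numbers $2^{-k_i}\Delta_i$ change by at most $4\rho$, and $|y_2-y_1|\le12D\sqrt\rho$.
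By~\eqref{eq:r}, both are less than $\gamma$.

(i) Choose $(a,k)$ that $A$ fits with margin $5\gamma$.
Lemma~\ref{lem:shift}, applied to $U=Y_k(A)S_k$ and $y=Y_k(A)\theta$, gives $j$ and $z=S_km$ with $Y_k(A)(\theta-z)-u_j\in Q_{3\gamma}$.
By $(*)$, the tuple $(a,j,k,z)$ is a chart with the required property.

(ii) Suppose that $(a,j,k,z)$ is active.
By $(*)$, the matrix $A$ fits $(a,k)$ with margin $\gamma$, so $a$ determines $k$.
Also $Y_k(A)(\theta-z)-u_j\in(-\frac12,\frac12)^D$, which determines $z\in S_k\Z^D$ by back-substitution.
Thus each pair $(a,j)$ has at most one candidate, and it can be computed from $A$.
The candidate satisfies $\|\theta-z\|_A\le4r\sqrt D$, so it lies in $\Omega$.
One call to $\hat G(z)$ decides whether it is an active chart.

(iii) Take $A=G(\theta)$ in (ii).
On a compact set, $G$ and $G^{-1}$ are bounded, and hence so are $k$ and $z$.
\end{proof}

\subsection{The glued generator}

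Let $\psi:\R\to[0,1]$ be a $C^2$ piecewise polynomial with rational coefficients and knots.
We require $\psi(t)=1$ for $|t|\le\frac12-2\gamma$, $\psi(t)=0$ for $|t|\ge\frac12-\gamma$, and $|\psi^{(i)}|\le C\gamma^{-i}$ for $i\le2$.
Let $\mathcal N$ be the set of nonnegative integer vectors $m$ with $\|m\|_1\le2$.
The sums below run over the charts active at $\theta$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\underline{Glued generator}:
\begin{align}
w_\alpha(\theta)&:=\textstyle\prod_{i=1}^D\psi\big((y_\alpha(\theta)-u_j)_i\big),\\
P_\alpha&:=\text{the quadratic polynomial with }P_\alpha(m)=\hat\Phi(y_\alpha^{-1}(m))\text{ for }m\in\mathcal N,\\
\tilde\Phi(\theta)&:=\frac{\sum_\alpha w_\alpha(\theta)\,P_\alpha(y_\alpha(\theta))}{\sum_\alpha w_\alpha(\theta)} .
\end{align}}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
By Lemma~\ref{lem:charts}, the denominator is at least $1$ and the sums are locally finite.
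Each $w_\alpha$ vanishes with two derivatives where $\alpha$ is not active, so $\tilde\Phi$ is $C^2$.
To evaluate it and its derivatives exactly, we call $\hat G$ at $\theta$, then $\hat G$ at the candidates, and then $\hat\Phi$ at the interpolation points of the active charts.
All these points are within $Cr\sqrt D\le1/(2M)$ of $\theta$ in the norm $\|\cdot\|_\theta$.

Fix a chart active at $\theta$, and put $f:=\Phi\circ y_\alpha^{-1}$.
By~\eqref{eq:stable}, \eqref{eq:frame} and polarization, $\|\nabla^3f\|\le CMr^3$ on $\ball(0,2\sqrt D)$.
Let $P^0$ be the quadratic Taylor polynomial of $f$ at $0$.
On $[-1,1]^D$, the derivatives of $f-P^0$ of order at most two are bounded by $CD^{3/2}Mr^3$.
On $\mathcal N$, we have $|P_\alpha-P^0|\le CMr^3+\xi$.
Newton's forward difference formula gives
\[
(P_\alpha-P^0)(y)=\sum_{m\in\mathcal N}c_m\prod_{i}\binom{y_i}{m_i},\qquad|c_m|\le4\max_{\mathcal N}|P_\alpha-P^0| .
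\]
There are $O(D^2)$ terms, each in at most two variables.
Hence $\|\nabla^i(P_\alpha-f)\|\le CD^2Mr^3$ on $[-1,1]^D$ for $i\le2$.

Now measure derivatives at $\theta$ in the norm $\|\cdot\|_\theta$.
By~\eqref{eq:frame}, the linear part of $y_\alpha$ has norm at most $2/r$.
So the $i$-th derivative of $w_\alpha$ is at most $C(D^2/r)^i$, and that of $1/\sum_\alpha w_\alpha$ is at most $C(JD^2/r)^i$.
The $i$-th derivative of $\sum_\alpha w_\alpha\,(P_\alpha\circ y_\alpha-\Phi)$ is at most $CJ(D^2/r)^iD^2Mr^3$.
The product of these last two functions is $\tilde\Phi-\Phi$.
Its derivatives of order $0$, $1$ and $2$ are therefore at most $CJ^3D^6Mr\le\eps$.
\end{proof}

\section{Monte Carlo Information Geometry of Arbitrary Convex Functions}\label{sec:general}

We treat bounded domains in \S\ref{sec:bounded}, and pass to arbitrary domains in \S\ref{sec:whole}.

\subsection{The bounded case, with adversarial errors}\label{sec:bounded}

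Let $K$ be a convex set with a membership test, such that $\ball(0,R_0)\subset K\subset\ball(0,R_1)$.
Let $F$ be convex and $H$-Lipschitz on $K$.
Let $\hat F$ be {\em any} rational-valued map with $|\hat F-F|\le\zeta$ on $K\cap\Q^D$, where $\zeta\le HR_1/2$.
Put $L:=\lceil\log(2HR_1^2/(R_0\zeta))\rceil$.

\begin{theorem}[Local repair of convexity]\label{thm:repair}
For every integer $\beta\ge1$, there is a random generator $\tF$ with failure probability $\delta$, with oracle access to $\hat F$ and $K$, such that
\[
\sup_K|\tF-F|\le\Big(6+\frac{2D(L+\log\beta)}{\beta}\Big)\zeta .
\]
An evaluation at $\theta$ takes time $\poly(D,L,e^\beta,\log(1/\delta),\len(\theta))$.
\end{theorem}

For $\beta=1$, the error is at most $8DL\zeta$, and the time is polylogarithmic in $H$, $R_1$, $1/R_0$ and $1/\zeta$.
For $\beta=L$, the error is at most $10D\zeta$; for $1$-Lipschitz functions on the unit ball, the time is then polynomial in $D$ and $1/\zeta$.

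Put $\lambda:=\zeta/(HR_1)$ and $T:=2\zeta/\beta$.
For $y\in K$, let $y^\circ$ be $(1-\lambda/2)y$ rounded to the grid of mesh $\lambda R_0/(2D)$.
Then $y^\circ\in K$ and $|y-y^\circ|\le\lambda R_1$.
So the functions
\[
V(y):=F(y)/T,\qquad W(y):=\hat F(y^\circ)/T
\]
satisfy $|W-V|\le\beta$, and $W$ is measurable.
With $\mu$ the uniform probability measure on $K$, define
\begin{equation}
\Lambda(\eta):=\log\int e^{\inner{\eta}{y}-W(y)}\,\mathrm d\mu(y),\qquad\Phi:=\Lambda^* .
\end{equation}
The function $\Phi$ is convex although $W$ need not be.
We show that it is close to $V$, that it is self-concordant, and that it can be estimated to any inverse polynomial accuracy.

\begin{lemma}[$\Phi$ is close to $V$]\label{lem:close}
Suppose that $\ball(\theta,s)\subset K$ and $s\le T/H$.
Put $B:=\beta+1+D\log(2R_1/s)$.
For $b\in[0,1]$ and $\eta\in\R^D$, let
\[
\varphi_b(\eta):=\log\int e^{\inner{\eta}{y-\theta}-bW(y)}\mathrm d\mu(y),\qquad
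u(b,\eta):=\sup_{y\in K}\big\{\inner{\eta}{y-\theta}-b(V(y)-V(\theta))\big\}.
\]
Then $u\ge\max(0,s|\eta|-1)$ and
\begin{equation}\label{eq:sandwich}
\tfrac12u(b,\eta)-B\le\varphi_b(\eta)+bV(\theta)\le u(b,\eta)+B .
\end{equation}
Consequently $|\min\varphi_b+bV(\theta)|\le B$.
In particular, $|\Phi(\theta)-V(\theta)|\le B$.
\end{lemma}

\begin{proof}
Let $\ell(y)$ be the concave function in braces.
Since $V$ is $(1/s)$-Lipschitz, testing points of $\ball(\theta,s)$ gives the lower bound on $u$.
The middle term of~\eqref{eq:sandwich} is within $\beta$ of $\log\int e^\ell\mathrm d\mu$, which gives the upper bound.

For the lower bound, fix $y^*\in K$.
The ball $\frac12y^*+\frac12\ball(\theta,s)$ lies in $K$ and has measure at least $(s/2R_1)^D$.
The mean of $\ell$ over $\ball(\theta,s)$ is at least $-1$.
By concavity, its mean over the smaller ball is at least $\frac12\ell(y^*)-\frac12$.
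Apply Jensen's inequality on that ball, and take the supremum over $y^*$.

Finally, $u(b,\eta)=0$ for $\eta\in b\,\partial V(\theta)$, and $\Phi(\theta)=-\min\varphi_1$.
\end{proof}

Let $\pi_{b,\eta}$ be the probability density proportional to $e^{\inner{\eta}{y}-bW(y)}$ on $K$.
It is within factors $e^{\pm2\beta}$ of the log-concave density $\bar\pi_{b,\eta}$ obtained by replacing $W$ with $V$.
A log-concave real variable with mean $0$ and variance $1$ has density at most $1$, and exceeds $t$ in absolute value with probability at most $e^{1-t}$~\cite[\S5]{LV07}.
Let $X$ be a nonzero linear function of $y$, with standard deviations $\sigma$ under $\pi_{b,\eta}$ and $\bar\sigma$ under $\bar\pi_{b,\eta}$.
Then $e^{-\beta}\le\sigma/\bar\sigma\le e^\beta$, and the two means differ by at most $e^\beta\bar\sigma$.
Linear images of log-concave laws are log-concave, so for $\Gamma:=e^{C\beta}$ we get, under $\pi_{b,\eta}$,
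\begin{equation}\label{eq:moments}
\E\exp\frac{|X-\E X|}{\Gamma\sigma}\le2,\qquad\text{and the density of $X$ is at most }\Gamma/\sigma .
\end{equation}

\begin{lemma}[$\Phi$ is self-concordant]\label{lem:sc}
Let $M:=\lceil12\Gamma^3\rceil$.
Each $\varphi_b$ is $M$-self-concordant on $\R^D$, and $\Phi$ is $M$-self-concordant on the interior of $K$.
\end{lemma}

\begin{proof}
The second and third derivatives of $\varphi_b$ in direction $v$ are the second and third central moments of $\inner{v}{y}$.
So~\eqref{eq:moments} gives the claim for $\varphi_b$, and hence for $\Lambda$.

The mean $\nabla\Lambda(\eta)$ is an interior point of $K$.
Every interior point is such a mean, because $\varphi_1$ is coercive by Lemma~\ref{lem:close}.
Thus $\nabla\Lambda$ is a diffeomorphism onto the interior of $K$, with inverse $\nabla\Phi$.
For $h=\nabla^2\Lambda\,v$, differentiation gives $\nabla^2\Phi[h,h]=\nabla^2\Lambda[v,v]$ and $\nabla^3\Phi[h,h,h]=-\nabla^3\Lambda[v,v,v]$.
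This proves the bound on $\nabla^3\Phi$.

Suppose that a segment from $\theta$, of length at most $1/M$ in the norm $\|\cdot\|_\theta$, first met the boundary of $K$ at $\theta'$.
By~\eqref{eq:stable}, $\nabla^2\Phi$ is bounded on $[\theta,\theta')$, so $\nabla\Phi$ has a finite limit $\eta'$ at $\theta'$.
Then $\theta'=\nabla\Lambda(\eta')$ is an interior point, a contradiction.
\end{proof}

\begin{lemma}[$\Phi$ can be estimated]\label{lem:est}
Given rational $\theta$ and $s$ as in Lemma~\ref{lem:close}, and $\xi\in(0,1)$, one can estimate $\Phi(\theta)$ within $\xi$ and $\nabla^2\Phi(\theta)$ within factors $e^{\pm\xi}$, with probability at least $3/4$, in time $\poly(D,L,B,e^\beta,1/\xi,\len(\theta))$.
\end{lemma}

The proof is given in Appendix~\ref{sec:app}.
The noise level does not limit $\xi$, because $\Phi$ is defined from $\hat F$ itself.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
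Put $s:=\lambda R_0/\beta\le T/H$.
Let $\xi$ be given by Theorem~\ref{thm:glue} for $\eps=\frac12$ and failure probability $\delta/2$.
Freeze the estimator of Lemma~\ref{lem:est}, run with radius $s/2$, with failure probability $\delta/2$.
This gives~\eqref{eq:oracle} at all rational $z$ with $\ball(z,s/2)\subset K$.
At the other interior rational points, fix any values satisfying~\eqref{eq:oracle}; they will never be read.
With $\tilde\Phi$ from Theorem~\ref{thm:glue}, define
\[
\tF(\theta):=T\,\tilde\Phi\big((1-\lambda)\theta\big).
\]
This is a Bregman generator on a neighborhood of $K$.

For $\theta\in K$, the point $\theta':=(1-\lambda)\theta$ satisfies $\ball(\theta',s)\subset K$.
Every point $z$ called during the evaluation has $\|z-\theta'\|_{\theta'}\le1/(2M)$.
So $z$ is the midpoint of $\theta'$ and a point of $K$, and $\ball(z,s/2)\subset K$ as required.
Since $\log(2R_1/s)\le L+\log\beta$, the running time is as stated.
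Lemma~\ref{lem:close} at $\theta'$ gives
\[
|\tF(\theta)-F(\theta)|\le\frac T2+TB+\zeta\le\frac{2\zeta}{\beta}\Big(\beta+\frac32+D(L+\log\beta)\Big)+\zeta ,
\]
which is at most the stated bound.
\end{proof}

\subsection{The general case}\label{sec:whole}

Let $\Omega\ni0$ be open and convex, with gauge $g(\theta):=\inf\{t>0:\theta\in t\Omega\}$, so that $\Omega=\{g<1\}$.
Put
\[
\size(\theta):=\len(\theta)+\log\frac1{1-g(\theta)} .
\]
The second term vanishes when $\Omega=\R^D$.
For a rational polyhedron, it is polynomial in the lengths of $\theta$ and of the constraints.

\begin{assumption}[AG]
The set $\Omega$ has a membership test, $F$ is convex on $\Omega$, and for a known integer $n\ge D$,
\[
\ball(0,2^{-n})\subset\Omega,\qquad2^{-n}|\theta|\le F(\theta)\le\Big(\frac{2+|\theta|}{1-g(\theta)}\Big)^n\quad(\theta\in\Omega).
\]
\end{assumption}

The lower bound is a normalization.
It can be arranged by adding an affine function, once we know a ball and a bound for $F^*$ on that ball.
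Some condition of this kind is needed, since no strictly convex function on $\R^D$ is uniformly close to a constant.

\begin{theorem}[Estimation suffices for MCIG]\label{thm:main}
For a class of functions satisfying (AG), the following are equivalent.
\begin{enumerate}
\item[(a)] $F$ has an estimator running in time $\poly(n,1/\zeta,\size(\theta))$.
\item[(b)] For all $\eps,\delta\in(0,\frac12]$, $F$ has a random generator with failure probability $\delta$ and $\sup_\Omega|\tF-F|\le\eps$, whose evaluation at $\theta$ takes time $\poly(n,1/\eps,\log(1/\delta),\size(\theta))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Evaluating a random generator on a fresh tape gives an estimator, so (b) implies (a).
Assume (a).
We apply Theorem~\ref{thm:repair} on increasing subsets of $\Omega$, after perturbing $F$ so that each approximation overtakes the previous one before the latter ceases to be defined.

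{\em Levels.}
For $l\ge1$, define the convex functions
\[
h_l:=\max\big(0,\,1-8^l(1-g)\big)\in[0,1],\qquad E_l:=8^{-l}F+4h_l .
\]
If $E_l(\theta)<3$, then $F(\theta)<3\cdot8^l$ and $1-g(\theta)>8^{-l}/4$, whence $h_{l+1}(\theta)=0$.
Therefore
\begin{equation}\label{eq:nest}
E_l(\theta)<3\ \Longrightarrow\ E_{l+1}(\theta)<\tfrac12\ \text{ and }\ \theta\in K_l:=(1-8^{-l-1})\Omega\cap\ball(0,2^{n+2}8^l).
\end{equation}
Put $\kappa_l:=\eps8^{-l}/(16l^2)$ and $d_l:=8^l(\kappa_l-\kappa_{l+1})$.
The sequence $d_l$ decreases, and $\eps/(32l^2)\le d_l\le\eps/(16l^2)$.
The functions
\[
F_l:=(1-\kappa_l)F+\sum_{i<l}d_i(4h_i-1)
\]
are convex and satisfy $F_{l+1}-F_l=d_l(E_l-1)$.
Where $E_l<3$, both $F_l$ and $F_{l+1}$ are within $3\cdot8^l\kappa_l+3\sum_id_i<\eps/2$ of $F$.

{\em One generator for each level.}
The gauge is $2^n$-Lipschitz.
By (AG), $F$ is bounded by $2^{\poly(n,l)}$ on the $2^{-n-1}8^{-l-1}$-neighborhood of $K_l$.
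So $F_l$ is $2^{\poly(n,l)}$-Lipschitz on $K_l$, and $K_l\supset\ball(0,2^{-n-1})$.
Since $g$ can be computed by bisection, $F_l$ has a polynomial-time estimator on $K_l$.
Freeze it with accuracy $\zeta_l$, using the even positions of the tape.
Then apply Theorem~\ref{thm:repair} with $\beta=1$, using the odd positions.
Here $L\le\poly(n,l)+\log(1/\zeta_l)$, so some $\zeta_l=1/\poly(n,l,1/\eps)$ gives a random generator $\Psi_l$ with
\[
|\Psi_l-F_l|\le d_l/8\quad\text{on }K_l .
\]
Allow failure probability $\delta/(4l^2)$ at level $l$.
Then all levels succeed with probability at least $1-\delta/2$, and in that case
\begin{equation}\label{eq:cross}
|\Psi_{l+1}-\Psi_l-d_l(E_l-1)|\le d_l/4\quad\text{on }K_l .
\end{equation}

{\em Joining the levels.}
Let $\chi(t):=(3+6t^2-t^4)/8$ for $|t|\le1$, and $\chi(t):=|t|$ otherwise.
This function is convex and $C^2$, with $|\chi'|\le1$.
The smoothed maximum
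\[
m_d(p,q):=\frac{p+q}2+\frac d2\,\chi\Big(\frac{p-q}d\Big)
\]
is within $d$ of $\max(p,q)$, and equals it when $|p-q|\ge d$.
Define
\[
\tF:=m_{d_l/4}(\Psi_l,\Psi_{l+1})\quad\text{on}\quad O_l:=\{E_{l-1}>2,\ E_l<3\},
\]
where the first condition is omitted for $l=1$.
The open sets $O_l$ cover $\Omega$, because $E_l\to0$ pointwise.
By~\eqref{eq:nest}, only consecutive ones meet, and on $O_l\cap O_{l+1}$ we have $E_l>2$ and $E_{l+1}<\frac12$.
By~\eqref{eq:cross}, both definitions give $\Psi_{l+1}$ there.
So $\tF$ is well defined and $C^2$.

On $O_l$, its Hessian is a convex combination of $\nabla^2\Psi_l$ and $\nabla^2\Psi_{l+1}$ plus a positive semidefinite matrix.
It is therefore positive definite.
Also $|\tF-F|\le\eps/2+d_l/8+d_l/4\le\eps$.

{\em Evaluation.}
Freeze an estimate of $F$ within $1$, with failure probability $\delta/2$.
With bisection for $g$, it gives each $E_l(\theta)$ within $\frac14$.
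The least $l$ whose estimate is below $\frac52$ satisfies $\theta\in O_l$, and $l\le\poly(n,\size(\theta))$ by (AG).
It remains to evaluate $\Psi_l$, $\Psi_{l+1}$ and the piecewise polynomial $m_{d_l/4}$, all in rational arithmetic.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The loss in Theorem~\ref{thm:repair} is nearly optimal}

Consider $1$-Lipschitz convex functions on the unit ball, with $D\ge2$ and $\zeta=D^{-2}$.
Given $q\ge D^C$ oracle calls per evaluation, Theorem~\ref{thm:repair} attains error $O(1+D\log D/\log q)\,\zeta$.
The following bound uses the hidden direction method of Singer and Vondr\'ak~\cite{SV} and Risteski and Li~\cite{RL}.
The latter obtained the same threshold for optimization, up to logarithms.

\begin{theorem}[Noise must be amplified]\label{thm:lower}
Suppose that for every such $F$ and every oracle within $\zeta$ of it, a random generator with failure probability $\frac13$ has error at most $\eps$.
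Suppose that it makes at most $q\ge D$ oracle calls at each point of length at most $D^C$.
Then $\eps\ge cD\zeta/\log q$.
\end{theorem}

\begin{proof}
The constants $\pm\zeta$ share the oracle $0$, so $\eps\ge\zeta$.
We may assume $\eps\le1$.
The ellipsoid method~\cite{GLS}, applied to $\tF$, finds $\min F$ within $\eps+\zeta\le2\eps$ with probability at least $\frac23$.
It makes at most $q'=q\cdot\poly(D)$ oracle calls.
Put $\alpha:=(2\log(20q')/D)^{1/2}$.
If $\alpha>1$, the bound $\eps\ge\zeta$ suffices.

Otherwise, let $a:=\zeta/(6\alpha^2)\le\alpha$.
For a unit vector $w$, define
\begin{gather*}
N_w(\theta):=\max\{\inner{v}{\theta}:|v|\le1,\ |\inner{v}{w}|\le\alpha\},\\
F_0(\theta):=\max(0,|\theta|-2\alpha),\qquad F_w(\theta):=\max\big(-a\inner{w}{\theta},\,N_w(\theta)-2\alpha\big).
\end{gather*}
These functions are convex and $1$-Lipschitz, with $\min F_0=0$ and $F_w(w)=-a$.

On the band $|\inner{w}{\theta}|\le\alpha|\theta|$ we have $N_w(\theta)=|\theta|$.
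There, $F_w=F_0$ if $|\theta|\ge3\alpha$, and $|F_w-F_0|\le3a\alpha^2=\zeta/2$ otherwise.
Fix an oracle within $\zeta/2$ of $F_0$.
Each $F_w$ then has a valid oracle that agrees with it on the band.

For uniform $w$, a fixed point is outside the band with probability at most $2e^{-D\alpha^2/2}=1/(10q')$.
So the runs for $F_0$ and $F_w$ on a common tape coincide with probability at least $\frac9{10}$.
With positive probability they coincide and are both correct, which forces $a\le4\eps$.
\end{proof}

\subsection{A fixed sample is not enough}

For any proposal distribution, the exponential family generator of~\cite{NH} has the form $\log\sum_{i=1}^me^{\ell_i}$ with affine functions $\ell_i$.
Adding an affine function preserves this form.

\begin{proposition}[Exponential sample size]\label{prop:lse}
If $\log\sum_{i=1}^me^{\ell_i(\theta)}$ is within $1$ of the Gaussian generator $|\theta|^2/2$ on the closed ball $\ball(0,5\sqrt D)$, then $m\ge2^D$.
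\end{proposition}

\begin{proof}
Each $f_i:=|\theta|^2/2+1-\ell_i$ is nonnegative on the ball.
By strong convexity, $f_i(\theta)\ge|\theta-\theta_i|^2/2$ there, where $\theta_i$ minimizes $f_i$ on the ball.
At each point some $f_i$ is at most $2+\log m$.
So $m$ balls of radius $\sqrt{4+2\log m}$ cover the ball.
If $m<2^D$, this radius is less than $\frac52\sqrt D$, and comparing volumes gives a contradiction.
\end{proof}

\subsection{The metric cannot always be approximated multiplicatively}

\begin{proposition}[No relative error in general]\label{prop:np}
Unless $\mathrm{NP}\subset\mathrm{BPP}$, Theorem~\ref{thm:main}(b) cannot also guarantee that $\nabla^2\tF$ is everywhere within a constant factor of $\nabla^2F$, even for exponential families with $D=1$.
\end{proposition}

\begin{proof}
Let a Boolean formula in $n$ variables have $S$ satisfying assignments, and put $F(\theta):=\log(e^{-\theta}+S4^{-n}+e^\theta)$.
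Condition (AG) holds.
To estimate $F$, ignore $S$ if $\zeta\ge2^{1-n}$, and compute $S$ by enumeration otherwise.
Now $F''$ is the variance of a law on $\{-1,0,1\}$.
We have $F''(4n)\le4e^{-8n}$ if $S=0$, and $F''(4n)\ge4^{-n}e^{-4n}/9$ if $S\ge1$.
So $\tF''(4n)$ would decide satisfiability for large $n$.
\end{proof}

\section{Application to clustering and estimation}\label{sec:appl}

\subsection{One generator for all data sets}

\begin{corollary}[Uniform guarantees]
Let $F$ be differentiable, and let $\tF$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] $\tF^*$ and $F^*$ have the same domain, on which $|\tF^*-F^*|\le\eps$.
Hence $|A_{\tF}(\theta:\eta)-A_F(\theta:\eta)|\le2\eps$ for all $\theta\in\Omega$ and all $\eta$ in that domain.
\item[(ii)] For every finite data set in $\Omega$ and every partition of it, the average Bregman $k$-means losses under $F$ and $\tF$ differ by at most $2\eps$.
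\item[(iii)] In an exponential family, suppose that the same data give maximum likelihood estimates $\hat\theta\in\Omega$ under $F$ and $\tilde\theta\in\Omega$ under $\tF$.
Then $\mathrm{KL}(p_{\hat\theta}:p_{\tilde\theta})\le2\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from the definition of the conjugate.
For (ii), let $\bar\theta_i$ be the mean of the cluster of $\theta_i$.
The average of $B_F(\theta_i:\bar\theta_i)$ equals the average of $F(\theta_i)-F(\bar\theta_i)$~\cite{Ban}, and likewise for $\tF$.
For (iii), the empirical mean $\eta$ of the sufficient statistic equals both $\nabla F(\hat\theta)$ and $\nabla\tF(\tilde\theta)$.
So $\mathrm{KL}(p_{\hat\theta}:p_{\tilde\theta})=A_F(\tilde\theta:\eta)\le A_{\tF}(\tilde\theta:\eta)+2\eps=2\eps$.
\end{proof}

The data may be chosen after the tape.
Divergences between rational points are rational, so Lloyd's algorithm decreases its loss exactly, and the predicates of a Bregman Voronoi diagram are decided without error.

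\begin{description}
\item[Ferromagnetic Ising family.]
For a graph with $\nu$ vertices and $D$ edges, let $F(\theta)=\log\sum_{x\in\{\pm1\}^\nu}\exp(\sum_{ij}\theta_{ij}x_ix_j)$ on the positive orthant.
Then $\|\theta\|_1\le F(\theta)\le\|\theta\|_1+\nu$.
So (AG) holds after moving the origin to $(1,\ldots,1)$ and adding $D$ to $F$.
Jerrum and Sinclair~\cite{JS} gave an FPRAS for all ferromagnetic couplings, and proved that exact evaluation is $\#$P-hard.
By Theorem~\ref{thm:main}, this $\#$P-hard generator is uniformly within $\eps$ of a generator that is evaluated exactly in polynomial time.
Ising families are listed as intractable in~\cite{NH} (type~3), and are not treated there.

\item[Mixture families.]
Up to an affine term, the generator is minus the mutual information between the component label and the observation.
This is the expected entropy of the posterior weights minus the entropy of the prior weights.
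Both entropies lie in $[0,\log(D+1)]$, so (AG) holds after centering the simplex and adding a constant.
A sample mean is an estimator whenever the components can be sampled and their density ratios computed.
\end{description}

\subsection{Parallel evaluation}

A random generator keeps no state, and an evaluation reads only a prefix of the tape of polynomial length.
Machines that share this prefix work in exactly the same dually flat space, without further communication.

\section{Conclusion and perspectives}\label{sec:concl}

Under a growth condition, a dually flat space has a consistent polynomial-time approximation exactly when its generator can be estimated pointwise (Theorem~\ref{thm:main}).
When the errors of the estimates cannot be reduced, restoring convexity in polynomial time amplifies them by a factor between $cD/\log D$ and $10D$, in the setting of Theorem~\ref{thm:lower}.

The polynomials in our bounds have large degree, and we do not claim a practical method.
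The general guarantee concerns the potentials and the divergence in mixed coordinates; by Proposition~\ref{prop:np}, it cannot be expected to include the metric with relative error.
We do not know whether the logarithmic factor $L$ in Theorem~\ref{thm:repair} is necessary, or whether its random tape can be removed.

\appendix

\section{The dual potential $\Phi$ can be estimated}\label{sec:app}

We use two known samplers.
As in the cited papers, the random walks are described over the reals and run with polynomially many bits of precision.

\begin{fact}[Uniform sampling~\cite{DFK,KLS}]\label{fact:unif}
One can sample within total variation $t$ of $\mu$ in time $\poly(D,\log(R_1/R_0),1/t)$.
\end{fact}

\begin{fact}[Hit-and-run~{\cite[\S4]{BLNR}}]\label{fact:har}
Let $V_0$ be convex and $H_0$-Lipschitz on $K$, let $|W_0-V_0|\le\beta$, and let $\pi\propto e^{-W_0}$ on $K$.
Suppose that we know the covariance of the law proportional to $e^{-V_0}$ within a factor $\kappa$, and have a random point whose density $\pi'$ satisfies $\int\pi'^2/\pi\le\kappa$.
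With oracle access to $W_0$ and $K$, one can sample within total variation $t$ of $\pi$ in time $\poly(D,\kappa,e^\beta,1/t,\log(R_1/R_0),\log(2+H_0R_1))$.
\end{fact}

Theorem~4 of~\cite{BLNR} is stated in terms of the ratio between the root mean square radius and the inradius of a level set of probability $1/8$.
After whitening, this ratio is $O(\kappa\sqrt D)$ by~\cite[\S5]{LV07}.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
We anneal as in~\cite{LV06}, while keeping the mean near $\theta$.
Write $m$ and $\Sigma$ for the mean and covariance of $\pi_{b,\eta}$, so that $\nabla\varphi_b(\eta)=m-\theta$ and $\nabla^2\varphi_b(\eta)=\Sigma$.
Put $\tau:=c\xi/M$.

{\em The path.}
Start at $(b,\eta)=(s/(2R_1),0)$.
There $bV$ varies by at most $1$ on $K$, so $u\le1$.
Suppose for now that at each visited pair we have $\hat m$ with $|\Sigma^{-1/2}(\hat m-m)|\le\tau/20$, and $\hat\Sigma$ within factors $1\pm\xi/100$ of $\Sigma$.
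There are two kinds of moves.

\begin{itemize}
\item {\em Centering.}
If $|\hat\Sigma^{-1/2}(\hat m-\theta)|>3\tau/2$, add to $\eta$ a negative multiple $v$ of $\hat\Sigma^{-1}(\hat m-\theta)$ with $\tau/6\le\|v\|_{\hat\Sigma}\le\tau/5$.
Then $\|v\|_\Sigma\le\tau/4$ and $\inner{m-\theta}{v}\le-\tau^2/8$.
By~\eqref{eq:stable}, the Hessian is at most $2\Sigma$ along the step, so $\varphi_b$ drops by at least $\tau^2/16$.

\item {\em Cooling.}
Otherwise $|\Sigma^{-1/2}(m-\theta)|\le2\tau$.
By~\eqref{eq:stable}, for $\|v\|_\Sigma\le9\tau$ we have $\varphi_b(\eta+v)\ge\varphi_b(\eta)-2\tau\|v\|_\Sigma+\frac14\|v\|_\Sigma^2$.
So the minimizer of $\varphi_b$ is within $9\tau$ of $\eta$ in this norm, and $\varphi_b(\eta)\le\min\varphi_b+4\tau^2$.
If $b=1$, stop.
If not, multiply $(b,\eta)$ by $t:=\min(1+\frac1{2D},\frac1b)$.
\end{itemize}

Before a cooling move, Lemma~\ref{lem:close} gives $u\le4B+2$.
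Since $u$ is positively homogeneous in $(b,\eta)$, we still have $u=O(B)$ afterwards.
Then $\varphi_b(\eta)-\min\varphi_b=O(B)$ by~\eqref{eq:sandwich}.
Hence there are $O(B/\tau^2)$ consecutive centering moves, and $O(B)$ cooling moves in all.
Centering decreases $\varphi_b$, so $u=O(B)$ and $|\eta|=O(B/s)$ along the whole path.

At the end, $-\varphi_1(\eta)$ is within $4\tau^2$ of $\Phi(\theta)$.
Also $\nabla^2\Phi(\theta)$ is the inverse Hessian of $\varphi_1$ at its minimizer, so by~\eqref{eq:stable} it is within factors $e^{\pm\xi/2}$ of $\hat\Sigma^{-1}$.

{\em Consecutive laws overlap.}
Let $\pi_0=\mu,\pi_1,\pi_2,\ldots$ be the visited laws.
We claim that
\begin{equation}\label{eq:warm}
\textstyle\int\pi_i^2/\pi_{i+1}\le\Gamma':=4e^{6\beta}.
\end{equation}
For $i=0$, the ratio of the densities is at most $e^{2\beta+1}$.
For a centering move, the integral equals $\E_{\pi_i}e^{\inner{v}{y-m}}\cdot\E_{\pi_i}e^{-\inner{v}{y-m}}$, which is at most $4$ by~\eqref{eq:moments}.

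For a cooling move, write the log-concave counterparts as $\bar\pi_i\propto e^{-f}$ and $\bar\pi_{i+1}\propto e^{-tf}$, where $f$ is convex with minimum $0$ on the closure of $K$.
The function $Z(x):=\int e^{-xf}\mathrm d\mu$ is nonincreasing.
A homothety centered at the minimizer of $f$ shows that $x^DZ(x)$ is nondecreasing.
Therefore
\[
\int\bar\pi_i^2/\bar\pi_{i+1}=\frac{Z(2-t)Z(t)}{Z(1)^2}\le(2-t)^{-D}\le2 .
\]
Passing from $\bar\pi$ to $\pi$ costs a factor $e^{6\beta}$, which proves~\eqref{eq:warm}.

Consecutive covariances then agree within a factor $e^{O(\beta)}$.
Indeed, by Cauchy--Schwarz, an event of $\pi_i$-probability at least $\frac12$ has $\pi_{i+1}$-probability at least $1/(4\Gamma')$.
Let a linear function have standard deviations $\sigma$ under $\pi_i$ and $\sigma'$ under $\pi_{i+1}$.
By Chebyshev's inequality, some interval of length $4\sigma$ has $\pi_{i+1}$-probability at least $1/(4\Gamma')$.
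Likewise, some interval of length $6\sqrt{\Gamma'}\sigma'$ has $\pi_i$-probability at least $\frac12$.
The density bound in~\eqref{eq:moments} gives $\sigma'\le16\Gamma\Gamma'\sigma$ and $\sigma\le12\Gamma\sqrt{\Gamma'}\sigma'$.

{\em Sampling.}
To draw from $\pi_i$, take a fresh point from Fact~\ref{fact:unif} and pass it through Fact~\ref{fact:har} for $\pi_1,\ldots,\pi_i$ in turn.
Each stage uses the stored covariance estimate of the previous law, so $\kappa=e^{O(\beta)}$.
The total variation errors add, and different draws are independent given the stored estimates.

By~\eqref{eq:moments}, fourth moments in whitened coordinates are $e^{O(\beta)}$.
Chebyshev's inequality shows that polynomially many draws give $\hat m$ and $\hat\Sigma$ as assumed, with any inverse polynomial failure probability.

Finally, let $f_0=1$, and let $f_i(y)=e^{\inner{\eta}{y-\theta}-bW(y)}$ at the $i$-th visited pair.
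With $Z_i:=\int f_i\,\mathrm d\mu$, we have $Z_i/Z_{i+1}=\E_{\pi_{i+1}}[f_i/f_{i+1}]$, and the relative second moment is at most $\Gamma'$ by~\eqref{eq:warm}.
Estimating each ratio by a sample mean and summing logarithms gives $\varphi_1(\eta)$ within $\xi/2$.
A union bound over the polynomially many stages makes the total failure probability at most $\frac14$.

By~\eqref{eq:sandwich}, all densities on the path are at most $e^{O(B)}$ with respect to $\mu$.
Their covariances therefore have eigenvalues between $2^{-\poly(D,B)}R_1^2$ and $R_1^2$, so all estimates can be rounded to polynomially many bits.
\end{proof}

\end{document}
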